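# Balanced Strata for Shapley-like Values: A Counterexample to the ASSS Theorem and a Short Proof for a Modified Sampler

Claude

*Autonomous unpublished manuscript*

**Abstract.** The estimator GELS approximates Shapley-like values through the average utility of the coalitions containing each player. Pang et al. proposed two stratified variants, ASSS-A and ASSS-B. Their main theorem asserts that neither estimates these averages with larger variance than GELS, and they also assert that ASSS-A is unbiased. Both assertions are false as stated, so we cannot prove them for the original algorithms. We give counterexamples with two and three players, followed by two corrected theorems with short proofs. First, for a fixed game and fixed, proportionally sampled strata, the variance inequality holds at all sufficiently large budgets if the stratum means are not all equal. Second, we modify the sampler so that all strata have the same mean coalition size. Then, for every game, weight vector, player and preset budget, the estimated average is unbiased given that the player is sampled, and its variance is at most that of GELS. A known rescaling makes the final Shapley-like estimates exactly unbiased.

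**Key words:** Shapley-like value; stratified sampling; post-stratification

## 1 Introduction

A Shapley-like value averages a player's marginal contributions over exponentially many coalitions, and is therefore usually estimated by sampling. GELS [12] reduces the task to estimating one average $\phi_i^*$ per player, and credits each evaluated coalition to all of its members.

Utilities often depend strongly on coalition size, which suggests stratifying by size. Pang et al. [17] do so in two ways. ASSS-A stratifies after sampling and drops empty strata, while ASSS-B merges sizes into strata before sampling. We take their main result to be the following pair of claims.

- **(U)** ASSS-A is unbiased [17, Theorem 5.3].
- **(V)** With the same sample budget, the ASSS-A and ASSS-B estimators of every $\phi_i^*$ have variance at most that of GELS [17, Theorem 5.11].

Claim (V) would follow from the law of total variance if each player received an exactly proportional number of samples in each stratum. For shared coalitions, proportional allocation achieves this only in expectation, and the difference is enough to break the claim.

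Can a stratified sampler have both properties at every budget? It can, if a player is equally likely to appear in every stratum. The strata in which the player appears then form a simple random sample of all strata. The theorem reduces to the negative covariance of two draws without replacement.

**Table 1.** Guarantees for estimating $\phi_i^*$. A *hit* is a sampled coalition containing $i$.

| | GELS | ASSS-A | ASSS-B | balanced strata |
|---|---|---|---|---|
| unbiased given | one hit | a hit in every stratum | a hit in every stratum | one hit |
| variance at most GELS for all games and budgets | – | no | no | yes |

This paper makes three contributions.

- We **refute (U) and (V)**. Claim (V) fails for both algorithms, even at arbitrarily large budgets.
- We give **one variance formula** for GELS, ASSS-A and ASSS-B. For a fixed game and fixed, proportionally sampled strata with unequal means, it yields (V) at large budgets.
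- We prove **both conclusions for a modified sampler**, with no restriction on the game, the weights or the size of the budget. Unbiasedness for $\phi_i^*$ is conditional on one hit, exactly as for GELS. Like (V), the variance comparison concerns $\phi_i^*$.

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 treats the original algorithms, Section 5 treats the modified sampler, and Section 6 concludes. Proofs are in the appendix.

## 2 Related Work

**Estimation of Shapley-like values.** Sharing coalitions among players underlies the estimators of [12, 21]. It is combined with stratification by size in [10, 13, 22]. Pairing a coalition with its complement is used in [3, 22], and Li, Yu and Low [14] characterize when it helps a class of unbiased estimators.

**Survey sampling.** The second-order variance of a post-stratified mean goes back to Stephan [20]; see also [2, 8]. Doss, Hartley and Somayajulu [5] study small-sample bias, and Miratrix, Sekhon and Yu [16] show that post-stratification can increase variance. Section 4 applies these known phenomena to ASSS, using the standard treatment of inverse binomial moments [1].

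The ingredients of Section 5 are also classical. Matching small units with large ones appears in systematic sampling [19]. Splitting a distribution into parts with a common mean is familiar from Skorokhod embedding [18]. Our covariance calculation is the usual one for sampling without replacement [2]. What we add is the use of equal mean sizes to obtain an exact comparison with GELS for all players at once.

The closest works are [17] and [15]. Liu et al. [15] give first-order error expansions, with non-asymptotic remainders, for self-normalized stratified estimators. The leading term of our Theorem 4.2 is of that kind, while the failure of (V) appears in the second term. Our copy of [17] does not include its appendix, so we address its statements and algorithms. We use none of its theorems.

## 3 Preliminaries

### 3.1 Shapley-like Values

Let $\mathcal N=\{1,\dots,n\}$, let $v:2^{\mathcal N}\to\mathbb R$, and let $\mathbf p$ be a probability vector on $\{1,\dots,n\}$. The Shapley-like value of player $i$ is

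$$\phi_i=\sum_{k=1}^n p_k\,\mathrm E\big[v(T_k\cup\{i\})-v(T_k)\big],$$

where $T_k$ is a uniform $(k-1)$-subset of $\mathcal N\setminus\{i\}$. The Shapley value has $p_k=1/n$.

### 3.2 The Monte Carlo Method

Add a dummy player $0$ and put $u(S)=v(S\setminus\{0\})$. Let $Q$ be the following law on subsets of $\mathcal N\cup\{0\}$. Draw a size $k\in\{1,\dots,n\}$ with probability

$$q_k\propto\frac{p_k}{k(n+1-k)},$$

and then draw a uniform subset of that size. Each player is included with probability

$$\pi=\sum_k q_k\frac{k}{n+1}\in(0,1).$$

Fix $i\in\mathcal N\cup\{0\}$ and call a coalition containing $i$ a *hit*. Let $\phi_i^*$ and $\sigma^2$ be the mean and variance of $u(S)$ under $Q(\cdot\mid i\in S)$. A hit has size $k$ with probability

$$w_k=\frac{n\,p_k}{c\,(n+1-k)},\qquad c=\sum_{k}\frac{n\,p_k}{n+1-k}.$$

Sizes with $p_k=0$ are ignored throughout. For $i\in\mathcal N$ we have the identity of [12],

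$$\phi_i=c\,(\phi_i^*-\phi_0^*).\tag{1}$$

Indeed, at each size $k$ the coalitions containing both $i$ and $0$ cancel. The others have conditional probability $(n+1-k)/n$ and contribute $\mathrm E[v(T_k\cup\{i\})-v(T_k)]$.

For a partition of the sizes into strata $\mathcal L_1,\dots,\mathcal L_L$, put $\omega_l=\sum_{k\in\mathcal L_l}w_k$. Let $\mu_l$ and $\sigma_l^2$ be the mean and variance of the utility of a hit in stratum $l$. The law of total variance gives

$$\sigma^2=W+V,\qquad W=\sum_l\omega_l\sigma_l^2,\qquad V=\sum_l\omega_l(\mu_l-\phi_i^*)^2.$$

Each estimator below uses $m$ evaluations. We write $m_i$ for the number of hits and $\bar Y_l$ for their average utility in stratum $l$. As in [17], an empty average is $0$.

- **GELS** draws $m$ independent coalitions from $Q$. Its estimator $\hat\phi_i^{*G}$ averages the utilities of all hits.
- **ASSS-A** uses the same draws and one stratum per size. Its estimator $\hat\phi_i^{*A}$ is $\sum_l\omega_l\bar Y_l\big/\sum_l\omega_l$, with both sums over the strata containing a hit.
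- **ASSS-B** independently draws $M_l$ coalitions from $Q(\cdot\mid |S|\in\mathcal L_l)$ for each $l$, and returns $\hat\phi_i^{*B}=\sum_l\omega_l\bar Y_l$.

For ASSS-B, Corollary 5.7 of [17] uses the *proportional* allocation $M_l=m\sum_{k\in\mathcal L_l}q_k$. Algorithm 4 of [17] instead sets $M_l=m\sum_{k\in\mathcal L_l}p_k$. We cover both, taking budgets for which the $M_l$ are integers.

## 4 Adaptive Stratified Sampling Revisited

### 4.1 A Two-Player Counterexample

**Theorem 4.1.** *Consider the Shapley value with $n=m=2$, where $v(\{1,2\})=1$ and all other utilities are $0$. Then $\phi_1^*=1/3$, and*

$$\mathrm E[\hat\phi_1^{*A}\mid m_1\ge1]=\frac{28}{81},\qquad \mathrm{Var}(\hat\phi_1^{*A}\mid m_1\ge1)=\frac{2509}{13122}>\frac{5}{27}=\mathrm{Var}(\hat\phi_1^{*G}\mid m_1\ge1).$$

*Without conditioning, $\hat\phi_1^{*A}$ is again biased and has larger variance than $\hat\phi_1^{*G}$.*

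Every coalition containing player $0$ has utility $0$ in this game. The final estimate of $\phi_1$ is therefore $\frac32\hat\phi_1^{*A}$, and it inherits both defects.

### 4.2 Theoretical Analysis

For all three estimators, the number $X_l$ of hits in stratum $l$ is binomial, with parameters $M_l$ and $\rho_l$ as follows.

| Estimator | Strata | Trials $M_l$ | Success probability $\rho_l$ |
|---|---|---|---|
| GELS | one | $m$ | $\pi$ |
| ASSS-A | one per size | $m$ | $\pi\omega_l$ |
| ASSS-B | $\mathcal L_1,\dots,\mathcal L_L$ | as allocated | $\pi\omega_l\big/\sum_{k\in\mathcal L_l}q_k$ |

Put $\nu_l=M_l\rho_l$ and $\eta=\sum_l e^{-\nu_l}$. Let $u_0$ be the length of the smallest interval containing $0$ and all utilities.

**Theorem 4.2.** *Let $\hat\phi_i^*$ be any of the three estimators. It is unbiased given that every stratum contains a hit, an event of probability at least $1-\eta$. At every budget,*

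$$|\mathrm E\hat\phi_i^*-\phi_i^*|\le u_0\eta,\qquad \mathrm E(\hat\phi_i^*-\phi_i^*)^2\le\sum_l\omega_l^2\sigma_l^2\Big(\frac1{\nu_l}+\frac3{\nu_l^2}\Big)+u_0^2\eta.$$

*If the game, the weights, the strata and the ratios $M_l/m>0$ are fixed, then as $m\to\infty$,*

$$\mathrm{Var}(\hat\phi_i^*)=\sum_l\omega_l^2\sigma_l^2\Big(\frac1{\nu_l}+\frac{1-\rho_l}{\nu_l^2}\Big)+O(m^{-3}).\tag{2}$$

*Equation (2) also holds conditionally on $m_i\ge1$, or on every stratum containing a hit.*

The first term of (2) reflects the benefit of stratification. The second is the cost of random counts.

**Corollary 4.3.** *Fix the game, the weights, the player and the strata, and let ASSS-B use proportional allocation.*

1. *If $V>0$, the ratio of the variance of ASSS-A or ASSS-B to that of GELS is $W/(W+V)+O(1/m)$. In particular, (V) holds strictly for all sufficiently large $m$.*
2. *If $V=0$, $\sigma^2>0$, and at least two sizes have positive weight, then ASSS-A has larger variance than GELS for all sufficiently large $m$.*

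In the remaining cases, where $\sigma^2=0$ or there is only one size, ASSS-A coincides with GELS. The corollary thus settles (V) for ASSS-A at large budgets. The next example shows that ASSS-B can fail as well.

*Example 4.4.* Consider the Shapley value with $n=3$, $i=1$, and

$$v(S)=2+\mathbf 1\{2\in S\}-\mathbf 1\{3\in S\}.$$

Here $\mathbf q=(4,3,4)/11$, $\pi=1/2$ and $\mathbf w=(2,3,6)/11$. For large $m$, Algorithm 4 of [17] puts each size in its own stratum. The stratum means all equal $2$, and the stratum variances are $0,\frac23,\frac23$. For $m$ divisible by $33$, Equation (2) gives each estimator the variance

$$\frac{12}{11m}+\frac b{m^2}+O(m^{-3}),$$

with the following coefficients.

| | GELS | ASSS-A | ASSS-B, proportional | ASSS-B, $M_l=m/3$ |
|---|---|---|---|---|
| $b$ | $12/11$ | $140/33$ | $2$ | $204/121$ |

All three stratified estimators are eventually worse than GELS, even when conditioned on full coverage.

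## 5 Balanced Stratified Sampling

We now keep the plain average used by GELS and change only how the sizes are drawn.

### 5.1 Strata with Equal Mean Size

**Definition 5.1.** Distributions $\mathbf q^{(1)},\dots,\mathbf q^{(m)}$ on the sizes are *balanced strata* if their average is $\mathbf q$ and each has the same mean as $\mathbf q$, namely $\pi(n+1)$.

Different strata may share a size. To construct them, let $\kappa:[0,1]\to\{1,\dots,n\}$ be the nondecreasing step function equal to $k$ on an interval of length $q_k$.

**Lemma 5.2.** *For every $m\ge1$ there are nested intervals $\varnothing=J_0\subset J_1\subset\dots\subset J_m=[0,1]$ such that, for $t\ge 1$, the interval $J_t$ has length $t/m$ and $\kappa$ has average $\pi(n+1)$ on it. The laws of $\kappa(U_t)$, with $U_t$ uniform on $J_t\setminus J_{t-1}$, are balanced strata.*

If $p_k=p_{n+1-k}$, as for the Shapley and Banzhaf values, we can center every interval at $1/2$. In general, $J_{t-1}$ is obtained from $J_t$ by solving one monotone piecewise linear equation.

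**Algorithm 1: Balanced stratified sampling.**

1. For $t=m,\dots,1$, independently draw $U_t$ uniformly from $J_t\setminus J_{t-1}$, and then draw a uniform subset $S_t\subset\mathcal N\cup\{0\}$ of size $\kappa(U_t)$.
2. Evaluate $u(S_t)$ and credit it to every member of $S_t$.
3. For each player $i$, return the average $\hat\phi_i^{*\mathrm{bal}}$ of the credited utilities.

The algorithm makes exactly $m$ evaluations and stores $O(n)$ numbers.

### 5.2 Theoretical Analysis

Define

$$d_t=\mathrm E[u(S_t)\mid i\in S_t]-\phi_i^*,\qquad D=\frac1m\sum_{t=1}^m d_t^2.$$

**Theorem 5.3.** *For every game, weight vector, budget $m\ge1$ and player $i\in\mathcal N\cup\{0\}$, the hit count $m_i$ of Algorithm 1 is $\mathrm{Bin}(m,\pi)$, as under GELS. For $1\le r\le m$,*

$$\mathrm E[\hat\phi_i^{*\mathrm{bal}}\mid m_i=r]=\phi_i^*,\qquad \mathrm{Var}(\hat\phi_i^{*\mathrm{bal}}\mid m_i=r)=\frac1r\Big(\sigma^2-\frac{r-1}{m-1}D\Big),\tag{3}$$

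*where the term involving $D$ is omitted if $m=1$. Consequently,*

$$\mathrm{Var}(\hat\phi_i^{*\mathrm{bal}})\le\mathrm{Var}(\hat\phi_i^{*G}),$$

*both unconditionally and given $m_i\ge1$. The inequality is strict exactly when $D>0$.*

Theorem 5.3 requires no coverage of the strata. The only remaining bias comes from the event $m_i=0$, whose probability is known.

**Corollary 5.4.** *For every $m\ge1$ and $i\in\mathcal N$, an exactly unbiased estimator of $\phi_i$ is*

$$\frac{c}{1-(1-\pi)^m}\big(\hat\phi_i^{*\mathrm{bal}}-\hat\phi_0^{*\mathrm{bal}}\big).$$

The variance reduction can be a constant fraction.

*Example 5.5.* Take the Shapley value with $v(S)=|S|$, $i=0$ and centered intervals. On hits, the utility is an affine function of $y=1-|S|/(n+1)$, so we may compute with $y$. Write $H_n=\sum_{k=1}^n1/k$. The mean of $y$ over hits is $a=n/((n+1)H_n)$.

All but at most $n$ strata are uniform on a pair $\{k,n+1-k\}$. In such a stratum, a hit has mean $2k(n+1-k)/(n+1)^2$. Summing over the sizes gives

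$$\sigma^2=\frac{n}{2(n+1)H_n}-a^2,\qquad \lim_{m\to\infty}D=\frac{n(n+2)}{3(n+1)^2H_n}-a^2.$$

By (3), the ratio of the variance to that of GELS tends to $1-\pi\lim_m D/\sigma^2$, where $\pi=1/2$. This limit tends to $2/3$ as $n\to\infty$.

**Limitations.** The budget must be chosen in advance. We prove no variance comparison for the difference in Corollary 5.4. Finally, Jensen's inequality gives $D\le V$, where $V$ refers to one stratum per size. When $V>0$, ASSS-A therefore gains more than Algorithm 1 at sufficiently large budgets.

## 6 Conclusions

Claims (U) and (V) of [17] are false as stated. For a fixed game and fixed, proportionally sampled strata with unequal means, the original algorithms satisfy (V) at large budgets. With balanced strata, the variance inequality for $\phi_i^*$ holds for every game and preset budget, and a single hit suffices for conditional unbiasedness. It would be useful to find a sampler with a comparable guarantee for the final Shapley-like estimates.

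## References

[1] M. T. Chao and W. E. Strawderman. Negative moments of positive random variables. *JASA* 67 (1972), 429–431.

[2] W. G. Cochran. *Sampling Techniques*, 3rd ed. Wiley, 1977.

[3] I. Covert and S.-I. Lee. Improving KernelSHAP: Practical Shapley value estimation using linear regression. *AISTATS*, 2021.

[5] D. C. Doss, H. O. Hartley, and G. R. Somayajulu. An exact small sample theory for post-stratification. Technical report, 1978.

[8] D. Holt and T. M. F. Smith. Post stratification. *JRSS A* 142 (1979), 33–46.

[10] P. Kolpaczki, V. Bengs, M. Muschalik, and E. Hüllermeier. Approximating the Shapley value without marginal contributions. *AAAI*, 2024.

[12] W. Li and Y. Yu. Faster approximation of probabilistic and distributional values via least squares. *ICLR*, 2024.

[13] W. Li and Y. Yu. One sample fits all: Approximating all probabilistic values simultaneously and efficiently. *NeurIPS*, 2024.

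[14] W. Li, Y. Yu, and B. K. H. Low. Adalina: Adaptive linear approximation for the Shapley value and beyond. arXiv:2604.08438, 2026.

[15] Z. Liu, K. Lee, Y. Zhang, and W. Tang. First-order efficiency for probabilistic value estimation via a statistical viewpoint. arXiv:2605.02827, 2026.

[16] L. W. Miratrix, J. S. Sekhon, and B. Yu. Adjusting treatment effect estimates by post-stratification in randomized experiments. *JRSS B* 75 (2013), 369–396.

[17] J. Pang, J. Zhang, J. Song, J. Liu, and K. Ren. ASSS: Adaptive stratified sampling for Shapley-like values. *Proc. ACM Manag. Data* 4(3), Article 139, 2026.

[18] I. Pinelis. Optimal two-value zero-mean disintegration of zero-mean random variables. *Electron. J. Probab.* 14 (2009), 663–727.

[19] D. Singh, K. K. Jindal, and J. N. Garg. On modified systematic sampling. *Biometrika* 55 (1968), 541–546.

[20] F. F. Stephan. The expected value and variance of the reciprocal and other negative powers of a positive Bernoullian variate. *Ann. Math. Statist.* 16 (1945), 50–61.

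[21] J. T. Wang and R. Jia. Data Banzhaf: A robust data valuation framework for machine learning. *AISTATS*, 2023.

[22] J. Zhang, Q. Sun, J. Liu, L. Xiong, J. Pei, and K. Ren. Efficient sampling approaches to Shapley value approximation. *Proc. ACM Manag. Data* 1(1), Article 48, 2023.

## Appendix: Proofs

### A.1 Proof of Theorem 4.1

The law $Q$ is uniform on the six nonempty proper subsets of $\{0,1,2\}$, and $\mathbf w=(1/3,2/3)$. The hits $\{1\},\{0,1\},\{1,2\}$ have utilities $0,0,1$, so $\phi_1^*=1/3$.

Of the 36 equally likely ordered pairs of draws, 27 contain a hit. Both estimates vanish unless one of the draws is $\{1,2\}$. The remaining cases are as follows.

| Other draw | Ordered pairs | GELS | ASSS-A |
|---|---|---|---|
| $\{1,2\}$ or a non-hit | 7 | $1$ | $1$ |
| $\{0,1\}$ | 2 | $1/2$ | $1/2$ |
| $\{1\}$ | 2 | $1/2$ | $2/3$ |

For GELS, the estimates sum to $9$ and their squares sum to $8$. For ASSS-A, the two sums are $28/3$ and $151/18$. Dividing by 27 gives the stated conditional mean and variances. Dividing by 36 gives

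$$\mathrm E\hat\phi_1^{*A}=\frac7{27}\ne\frac13,\qquad \mathrm{Var}(\hat\phi_1^{*A})=\frac{967}{5832}>\frac{23}{144}=\mathrm{Var}(\hat\phi_1^{*G}).\qquad\square$$

### A.2 Proof of Theorem 4.2

Let $C$ be the event that every stratum contains a hit. Then $\Pr(C^c)\le\sum_l(1-\rho_l)^{M_l}\le\eta$.

Condition on which draws are hits and on their strata. The utilities of the hits are then independent, with the means and variances of their strata. On $C$, the estimator is $\sum_l\omega_l\bar Y_l$, so it has conditional mean $\phi_i^*$ and conditional variance $\sum_l\omega_l^2\sigma_l^2/X_l$.

Off $C$, both the error and each $\sigma_l$ are at most $u_0$. This proves the bias bound, and it gives

$$\Big|\mathrm E(\hat\phi_i^*-\phi_i^*)^2-\sum_l\omega_l^2\sigma_l^2\,\mathrm E[X_l^{-1};X_l\ge1]\Big|\le u_0^2\eta.\tag{4}$$

It remains to estimate one inverse moment. Let $X\sim\mathrm{Bin}(M,\rho)$, $\nu=M\rho$, and $f_j(x)=1/((x+1)\cdots(x+j))$. Since $\binom Mxf_j(x)=\binom{M+j}{x+j}f_j(M)$,

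$$\mathrm Ef_j(X)=\rho^{-j}f_j(M)\Pr\big(\mathrm{Bin}(M+j,\rho)\ge j\big)\le\nu^{-j}.$$

For $x\ge1$,

$$\frac1x=f_1(x)+f_2(x)+\frac{2}{x(x+1)(x+2)},$$

and the last term is at most both $2f_2(x)$ and $8f_3(x)$. The first bound gives $\mathrm E[X^{-1};X\ge1]\le1/\nu+3/\nu^2$. For fixed $\rho>0$, the probability of at most one success is exponentially small in $M$. The second bound therefore gives

$$\mathrm E[X^{-1};X\ge1]=\frac{f_1(M)}\rho+\frac{f_2(M)}{\rho^2}+O(M^{-3})=\frac1\nu+\frac{1-\rho}{\nu^2}+O(M^{-3}).$$

Substitute these estimates into (4). In the setting of (2), $\eta$ is exponentially small, and so is the squared bias. Conditioning a bounded estimator on $C$, or on the larger event $m_i\ge1$, changes its first two moments by $O(\eta)$. $\square$

### A.3 Proof of Corollary 4.3

Put $\lambda=m\pi$. In each case $\nu_l=\lambda\omega_l$, so (2) becomes

$$\mathrm{Var}(\hat\phi_i^*)=\frac W\lambda+\frac1{\lambda^2}\sum_l(1-\rho_l)\sigma_l^2+O(m^{-3}).$$

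For GELS it becomes $\sigma^2/\lambda+(1-\pi)\sigma^2/\lambda^2+O(m^{-3})$. Part 1 follows from $\sigma^2=W+V$.

If $V=0$, then $\sigma^2=\sum_l\omega_l\sigma_l^2$. Since ASSS-A has $\rho_l=\pi\omega_l$,

$$\mathrm{Var}(\hat\phi_i^{*A})-\mathrm{Var}(\hat\phi_i^{*G})=\frac1{\lambda^2}\sum_l(1-\omega_l)\sigma_l^2+O(m^{-3}).$$

Under the assumptions of Part 2, every $\omega_l<1$ and some $\sigma_l>0$, so the sum is positive. $\square$

### A.4 Proof of Lemma 5.2

The average of $\kappa$ on $J_m=[0,1]$ is $s=\pi(n+1)$. Given $J_t$ with $t\ge2$, slide an interval of length $(t-1)/m$ across it. Since $\kappa$ is nondecreasing, its average on the sliding interval starts at most $s$ and ends at least $s$. By continuity it equals $s$ in some position, which we take as $J_{t-1}$.

The sets $J_t\setminus J_{t-1}$ partition $[0,1]$. Each has measure $1/m$, and by subtraction $\kappa$ has average $s$ on each. These are the two conditions of Definition 5.1. $\square$

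### A.5 Proof of Theorem 5.3

The draws are independent, and each contains $i$ with probability $\mathrm E|S_t|/(n+1)=\pi$. Hence $m_i\sim\mathrm{Bin}(m,\pi)$. Given $m_i=r$, the indices of the hits form a uniform $r$-subset of $\{1,\dots,m\}$.

The laws of the $S_t$ average to $Q$, and each gives the event $i\in S_t$ the same probability. Their laws conditioned on that event therefore average to $Q(\cdot\mid i\in S)$. In particular, $\sum_td_t=0$.

Given $m_i=r$, list the hits in uniformly random order, and let $Z_1,\dots,Z_r$ be their utilities minus $\phi_i^*$. Each $Z_a$ comes from a uniform index, so it has mean $0$ and variance $\sigma^2$. For $a\ne b$, the two indices form a uniform distinct pair, and the utilities are independent given the indices. Thus

$$\mathrm E[Z_aZ_b\mid m_i=r]=\frac{\sum_{s\ne t}d_sd_t}{m(m-1)}=-\frac D{m-1}.$$

Taking the mean and variance of $\frac1r\sum_aZ_a$ proves (3).

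GELS is the case $\mathbf q^{(t)}=\mathbf q$ of this argument, in which $D=0$. The two estimators have the same law of $m_i$ and the same conditional means given $m_i$, and both vanish when $m_i=0$. For $m\ge2$, the law of total variance gives

$$\mathrm{Var}(\hat\phi_i^{*G})-\mathrm{Var}(\hat\phi_i^{*\mathrm{bal}})=\frac D{m-1}\,\mathrm E\Big[\frac{m_i-1}{m_i};\,m_i\ge1\Big].$$

The last expectation is positive. Conditioning on $m_i\ge1$ divides the difference by $\Pr(m_i\ge1)$. For $m=1$, the samplers coincide and $D=0$. $\square$

### A.6 Proof of Corollary 5.4

By Theorem 5.3, $\mathrm E\hat\phi_j^{*\mathrm{bal}}=(1-(1-\pi)^m)\,\phi_j^*$ for both $j=i$ and $j=0$. Apply (1). $\square$
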